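\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CBC}{\mathcal{CBC}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On localized solutions of relaxed one-sided Lipschitz inclusions without weak continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rieger and Weth localized solutions of relaxed one-sided Lipschitz inclusions in separable
Hilbert spaces for mappings that are bounded and upper hemicontinuous along weakly convergent
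sequences. We show that upper hemicontinuity along lines suffices, in every superreflexive
Banach space, to obtain the same localization up to an arbitrarily small tolerance. The
localized solution can be chosen continuously in the right-hand side. We extend the result to
compact perturbations, prove that the localization characterizes the relaxed one-sided Lipschitz
property, and show that the tolerance cannot be omitted in this generality.
\end{abstract}

{\bf Key words:} relaxed one-sided Lipschitz property, localization of solutions,
continuous right inverse, minimax inequality, martingale.

{\bf AMS subject classifications:} 47H04, 47J22, 49J53.

\section{Introduction}

Donchev introduced relaxed one-sided Lipschitz (ROSL) mappings in \cite{Donchev:96} in his
study of differential inclusions. Surjectivity theorems for such mappings, and for the closely
related relaxed monotone mappings, can be found in
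\cite{Donchev:02,Donchev:04,Donchev:Georgiev:03}. The position of the solutions was investigated
by Beyn and Rieger \cite{Beyn:Rieger:10,Beyn:Rieger:15}. For an upper semicontinuous $l$-ROSL
mapping $F$ on $\R^d$ with convex compact values, $l<0$ and $\tilde y\in F(\tilde x)$, they
found a solution of $y\in F(x)$ in the ball
\begin{equation}\label{ball}
B\bigl(\tilde x+\tfrac1{2l}(y-\tilde y),\,-\tfrac1{2l}\|y-\tilde y\|\bigr).
\end{equation}
Rieger and Weth \cite{Rieger:Weth} carried this result over to separable Hilbert spaces. They
take a weak limit of Galerkin approximations, and for this purpose they assume that $F$ is
bounded and upper hemicontinuous along weakly convergent sequences. The later preimage formula
of Eberhard, Mordukhovich and Rieger \cite{EMR} is finite-dimensional. The recent surjectivity
theorems of Brito, Lara and Yuan \cite{BLY} for star-monotone operators require compactness,
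weak-to-norm semicontinuity or the weak closedness condition (M) of Br\'ezis.

Assumptions on weak limits are a serious restriction. Weak continuity already fails for typical
quasilinear elliptic operators. For monotone operators, Minty's device \cite{Minty} makes it
unnecessary, and the same device works for ROSL mappings with compact values. For noncompact
values it breaks down: even if $F$ is Lipschitz, a weak limit of exact solutions need not be a
solution, see Section~\ref{ex:scope}.

\medskip

In this paper, solutions are constructed as strong limits, and no assumption on weak limits is
needed. Section~\ref{sec:prelim} contains notation and elementary facts. In
Section~\ref{sec:main}, we prove that an ROSL mapping with negative constant on a superreflexive
space, which is upper hemicontinuous along lines, has a continuous right inverse with values
arbitrarily close to the analog of the ball \eqref{ball}. The proof rests on a minimax inequality
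in which compactness is replaced by a condition on martingales. In Section~\ref{sec:composed},
the continuity of the right inverse allows us to add compact perturbations that satisfy a
one-sided estimate at a single point, as they occur in Gelfand triples. In
Section~\ref{sec:inverse}, we prove a converse: the localization property holds only for ROSL
mappings.

The examples in Section~\ref{sec:examples} explain the two respects in which our statement
differs in form from that of \cite{Rieger:Weth}. First, the ROSL inequality is imposed there only
relative to $(\tilde x,\tilde y)$. Without weak continuity, this does not even imply solvability.
Second, our localization involves a tolerance $\epsilon>0$. It can be omitted if $F$ has compact
values or has the continuity property used in \cite{Rieger:Weth}, but not in general, as we show
on a renormed Hilbert space. We do not know whether it can always be omitted when the norm itself
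is a Hilbert norm.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,\|\cdot\|)$ is a real superreflexive Banach space, i.e.\ it admits an equivalent
uniformly convex norm. In particular, $X$ is reflexive. The set $U\subset X$ is nonempty, open and
convex. We write $B$ for the closed unit ball, $B(x,r)$ for closed balls, and
$B(M,r):=\{x:\dist(x,M)\le r\}$. By $\CBC(X^*)$ we denote the family of nonempty closed bounded
convex subsets of $X^*$, and for such a set $A$ we put
\[
\sigma(v,A):=\max_{y\in A}\langle y,v\rangle,\qquad \|A\|:=\sup_{y\in A}\|y\|.
\]

\begin{definition}
Let $F:U\to\CBC(X^*)$, and consider the condition
\[
\limsup_{k\to\infty}\sigma(v,F(x_k))\le\sigma(v,F(x))\quad\text{for all } v\in X,
\]
where $x,x_k\in U$. The mapping $F$ is called
\begin{itemize}
\item[a)] compactly upper hemicontinuous (c-uhc) if it holds whenever $x_k\rightharpoonup x$,
\item[b)] upper hemicontinuous (uhc) if it holds whenever $x_k\to x$,
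\item[c)] radially upper hemicontinuous (r-uhc) if it holds whenever $x_k=x+t_ku$ with
$u\in X$ and $t_k\downarrow0$.
\end{itemize}
\end{definition}

Each of these properties implies the next. The first is the one assumed in \cite{Rieger:Weth}.

\begin{definition}
A mapping $F:U\to\CBC(X^*)$ is $l$-ROSL if
\[
\forall x,x'\in U\ \ \forall y\in F(x)\ \ \exists y'\in F(x'):\quad
\langle y'-y,x'-x\rangle\le l\|x'-x\|^2.
\]
\end{definition}

We always have $l<0$, and we use the notation
\[
T:=\tfrac1lF,\qquad h(x,v):=\sigma(v,T(x)).
\]
The function $h(x,\cdot)$ is sublinear and $\|T(x)\|$-Lipschitz. The mapping $F$ is $l$-ROSL if
and only if
\begin{equation}\label{mono}
h(x+tv,v)\ge h(x,v)+t\|v\|^2\quad\text{whenever } t\ge0 \text{ and } x,x+tv\in U.
\end{equation}
For $q\in X^*$, the set
\[
D(q):=\{u\in X:\|u\|^2\le\langle q,u\rangle\}
\]
is closed and convex, with $0\in D(q)\subset B(0,\|q\|)$ and $D(\theta q)=\theta D(q)$ for
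$\theta\ge0$. Given $\tilde y\in F(\tilde x)$, we define
\begin{equation}\label{loc}
\begin{aligned}
L(y)&:=\{x\in X:\langle y-\tilde y,x-\tilde x\rangle\le l\|x-\tilde x\|^2\}
=\tilde x+D\bigl(\tfrac1l(y-\tilde y)\bigr),\\
L_\epsilon(y)&:=B(L(y),\epsilon\|y-\tilde y\|).
\end{aligned}
\end{equation}
In a Hilbert space, $L(y)$ is the ball \eqref{ball}.

The next lemma adapts two classical arguments for monotone operators, due to Borwein and
Fitzpatrick \cite{Borwein:Fitzpatrick} and to Minty \cite{Minty}.

\begin{lemma}\label{lem:basic}
Let $F:U\to\CBC(X^*)$ be r-uhc and $l$-ROSL with $l<0$.
\begin{itemize}
\item[a)] There is a continuous function $\kappa:U\to(0,1]$ such that
\begin{equation}\label{admissible}
B(a,3\kappa(a))\subset U\quad\text{and}\quad
\|T(x)\|\le 1/\kappa(a)\ \text{ for } x\in B(a,3\kappa(a)).
\end{equation}
\item[b)] If $x\in U$, $y\in X^*$ and $h(z,z-x)\ge\langle y,z-x\rangle$ for all $z$ near $x$,
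then $y\in T(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $B(a,r)\subset U$ and
\[
\phi(z):=\sup\{\langle y,z-x\rangle: x\in B(a,r),\ y\in T(x)\}.
\]
This function is convex and lower semicontinuous, and \eqref{mono} gives
$\phi(z)\le\|T(z)\|(\|z-a\|+r)<\infty$ on $U$. As $X$ is complete, $\phi$ is continuous on $U$,
so $\phi\le C$ on some ball $B(a,2s)$ with $0<s\le r$. For $x\in B(a,s)$, $y\in T(x)$ and
$\|u\|\le s$, we get $\langle y,u\rangle\le\phi(x+u)\le C$. Thus $T$ is locally bounded.

Call $k\in(0,1]$ admissible at $a$ if \eqref{admissible} holds with $k$ in place of $\kappa(a)$.
Such numbers exist. If $k$ is admissible at $a$, then every positive number up to
$k-\|a-a'\|/3$ is admissible at $a'$. Hence the supremum of the admissible numbers is a Lipschitz
function of $a$, and we let $\kappa(a)$ be half of it.

b) The choice $z=x+tv$ gives $h(x+tv,v)\ge\langle y,v\rangle$ for small $t>0$. Since $F$ is r-uhc,
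$h(x,v)\ge\langle y,v\rangle$ for all $v\in X$, which means $y\in T(x)$.
\end{proof}

The square of a uniformly convex norm is uniformly convex on bounded sets, see \cite{Xu}. Hence
there is a continuous convex function $\psi:B\to[0,1]$ such that
\begin{equation}\label{uc}
\psi(v)+\psi(w)-2\psi\bigl(\tfrac{v+w}2\bigr)\ge c(\eta)\,(\|v-w\|-\eta)_+
\qquad(v,w\in B,\ \eta>0)
\end{equation}
with a nondecreasing function $c:(0,\infty)\to(0,1]$. Replacing $c(\eta)$ by the mean of $c$ over
$(0,\eta)$, we may assume that $c$ is continuous. We fix $\psi$ and $c$.

\begin{definition}
A step martingale is a $B$-valued martingale $(W_t)_{t\in[0,1]}$ on a finite probability space
whose paths are right-continuous step functions. We write $\overline W:=\E W_0$ and
$S_t:=\int_0^tW_s\,ds$.
\end{definition}

The initial value $W_0$ may be random. Note that $\E W_t=\overline W$ and $\E S_t=t\overline W$.

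\section{A solvability theorem without weak continuity}\label{sec:main}

Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $F:U\to\CBC(X^*)$ be r-uhc and $l$-ROSL with $l<0$. Let $\tilde x\in U$,
$\tilde y\in F(\tilde x)$ and $\epsilon>0$, and set $Y:=\{y\in X^*:L_\epsilon(y)\subset U\}$.
\begin{itemize}
\item[a)] There is a continuous function $g:Y\to U$ such that
\[
y\in F(g(y))\quad\text{and}\quad g(y)\in L_\epsilon(y)\qquad\text{for all } y\in Y.
\]
\item[b)] Suppose that $\dist(0,F(x_k))\to\infty$ whenever $(x_k)_k\subset U$ converges to a
boundary point of $U$. Then a) holds with $X^*$ in place of $Y$.
\item[c)] If $F$ is c-uhc or has compact values, then for every $y\in Y$ there is some
$\bar x\in L(y)$ with $y\in F(\bar x)$.
\end{itemize}
\end{theorem}

If $U$ is the open ball with center $\tilde x$ and radius $R$, then every $y$ with
$\|y-\tilde y\|<-lR$ belongs to $Y$ for small $\epsilon$. If $F$ is c-uhc on the closed ball, one
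further weak limit covers the case $\|y-\tilde y\|=-lR$. For ROSL mappings, part c) therefore
contains the existence theorem of \cite[Section 3]{Rieger:Weth}.

Our first tool is a substitute for Ky Fan's minimax inequality \cite{Fan:72}. That inequality
deduces the existence of a point $u$ with $f(u,\cdot)\ge0$ from the condition $f(v,v)\ge0$, using
compactness. We strengthen this condition, which corresponds to constant martingales, and dispense
with compactness. The value function in the proof is formed as in Burkholder's method
\cite{Burkholder}, and it is used to steer an Euler polygon as in the theory of differential games
\cite{Krasovskii:Subbotin}.

\begin{proposition}\label{prop:minimax}
Let $P$ be a metric space, and let $\Lambda,\epsilon:P\to(0,\infty)$ be continuous. For $p\in P$,
let $f_p:B\times B\to\R$ be bounded and $\Lambda(p)$-Lipschitz in its first argument, and let
$p\mapsto f_p$ be continuous in the supremum norm. Suppose that
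\[
\E f_p(S_1,W_1)\ge0\quad\text{for all $p\in P$ and all step martingales $W$.}
\]
Then there is a continuous function $u:P\to B$ with $f_p(u(p),v)\ge-\epsilon(p)$ for all $p\in P$
and $v\in B$.
\end{proposition}

\begin{proof}
We suppress $p$ in the notation.

\emph{The value function.} For $t\in[0,1]$, $u\in tB$ and $v\in B$, let
\[
G(t,u,v):=\inf\{\E f(u+(1-t)S_1,W_1): W \text{ a step martingale},\ \overline W=v\}.
\]
This function is bounded and depends continuously on $p$ in the supremum norm. It is convex in $v$,
because a random choice between two step martingales at time $0$ is a step martingale. Moreover,
\begin{gather}
G(0,0,v)\ge0,\qquad G(1,u,v)\le f(u,v),\label{G1}\\
|G(t,u,v)-G(t',u',v)|\le\Lambda(|t-t'|+\|u-u'\|),\label{G2}\\
G(t,u,v)\le G(t+s,u+sv,v)\quad\text{for } 0\le s\le 1-t.\label{G3}
\end{gather}
Only \eqref{G3} needs an argument, and by \eqref{G2} we may assume $0<s<1-t$. Put
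$\lambda:=s/(1-t)$. Given $W$ with $\overline W=v$, define $W'_r:=v$ for $r<\lambda$ and
$W'_r:=W_{(r-\lambda)/(1-\lambda)}$ for $r\ge\lambda$. This is a step martingale with mean $v$,
with $W_1'=W_1$ and with $(1-t)S_1'=sv+(1-t-s)S_1$. This proves \eqref{G3}.

We replace $G(t,u,\cdot)$ by its lower semicontinuous hull on $B$. All the above properties are
preserved. For \eqref{G3}, this follows by letting $v'\to v$ in
\[
G(t,u,v')\le G(t+s,u+sv,v')+\Lambda s\|v-v'\|.
\]

\emph{The feedback.} Let $\alpha:=\epsilon/2$ and $H(t,u,v):=G(t,u,v)+\alpha\psi(v)$. By
reflexivity, $H(t,u,\cdot)$ attains its minimum $m(t,u)$ at some $v^*=v^*(t,u)\in B$. Its value at
$(v+v^*)/2$ is at least $m(t,u)$, so \eqref{uc} yields
\begin{equation}\label{growth}
H(t,u,v)\ge m(t,u)+\alpha c(\eta)(\|v-v^*\|-\eta)_+\qquad(v\in B,\ \eta>0).
\end{equation}
Thus $v^*$ is unique, and every minimizing sequence converges to it. As $H(t,u,\cdot)$ depends
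continuously on $(p,t,u)$ in the supremum norm, $v^*$ is continuous in $(p,t,u)$.

Now fix $\eta:=\epsilon/(2\Lambda)$ and $s_0:=\alpha c(\eta)/\Lambda$. For
$0\le s\le\min\{s_0,1-t\}$ and every $v\in B$, we infer from \eqref{G2}, \eqref{G3} and
\eqref{growth} that
\begin{align*}
H(t+s,u+sv^*,v)&\ge H(t+s,u+sv,v)-\Lambda s\|v-v^*\|\\
&\ge H(t,u,v)-\Lambda s\|v-v^*\|\ \ge\ m(t,u)-\Lambda s\eta.
\end{align*}
Hence $m(t+s,u+sv^*)\ge m(t,u)-s\epsilon/2$.

\emph{The polygon.} Set $t_j:=\min\{js_0,1\}$, $u_0:=0$ and
\[
u_{j+1}:=u_j+(t_{j+1}-t_j)\,v^*(t_j,u_j).
\]
Each $u_j\in t_jB$ is continuous in $p$, and the sequence is constant for $j\ge1/s_0$. Since $s_0$
is continuous and positive, the final value $u$ is continuous in $p$. We have
$m(1,u)\ge m(0,0)-\epsilon/2\ge-\epsilon/2$, and \eqref{G1} gives
$f(u,v)\ge m(1,u)-\alpha\ge-\epsilon$ for all $v\in B$.
\end{proof}

For the rest of this section, $F$ is as in Theorem~\ref{thm:main}. Since $h(\cdot,v)$ may be
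discontinuous, we regularize it by averaging the enlargements $T(B(x,s))$, which are familiar from
the theory of differential inclusions. For $a\in U$, $\kappa=\kappa(a)$, $x\in B(a,2\kappa)$ and
$0<\delta\le\kappa$, let
\[
h_\delta(x,v):=\frac1\delta\int_0^\delta\sup_{\|z\|\le s}h(x+z,v)\,ds.
\]
The value does not depend on $a$. Clearly $h_\delta\ge h$, and $h_\delta(x,\cdot)$ is sublinear and
$\frac1\kappa$-Lipschitz.

\begin{lemma}\label{lem:reg}
For $x,x'\in B(a,2\kappa)$, $\delta,\delta'\in(0,\kappa]$ and $v\in X$, we have
\begin{gather}
|h_\delta(x,v)-h_{\delta'}(x',v)|\le\frac{2\|v\|}{\kappa\delta}
\bigl(\|x-x'\|+|\delta-\delta'|\bigr),\label{reg:lip}\\
h_\delta(x,x'-x)\le h(x',x'-x)+2\delta/\kappa.\label{reg:minty}
\end{gather}
\end{lemma}

\begin{proof}
Denote the integrand by $k_s(x)$, so that $|k_s|\le\|v\|/\kappa$, and let $d:=\|x-x'\|$. If
$d\le\delta$, then $k_s(x')\le k_{s+d}(x)$ for $s\le\delta-d$, and therefore
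\[
\delta\bigl(h_\delta(x',v)-h_\delta(x,v)\bigr)
\le\int_{\delta-d}^\delta k_s(x')\,ds-\int_0^dk_s(x)\,ds\le\frac{2d\|v\|}\kappa.
\]
For $d>\delta$, the resulting bound is trivial. The uniform densities on $[0,\delta]$ and
$[0,\delta']$ have $L^1$-distance at most $2|\delta-\delta'|/\delta$, so \eqref{reg:lip} follows.
For $\|z\|\le\delta$, inequality \eqref{mono} gives
\begin{align*}
h(x+z,x'-x)&\le h(x+z,x'-x-z)+\delta/\kappa\\
&\le h(x',x'-x-z)+\delta/\kappa\le h(x',x'-x)+2\delta/\kappa,
\end{align*}
which implies \eqref{reg:minty}.
\end{proof}

The next lemma extends \eqref{mono} from lines to martingales. It is essential that $h$ appears
on the left and the larger function $h_\delta$ on the right. This will allow us to pass from one
regularization to an arbitrarily finer one. The proof uses the fact, which goes back to Pisier
\cite{Pisier}, that uniform convexity limits the oscillation of bounded martingales. We set
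\[
\gamma(\eta):=\eta^{1+1/(\eta c(\eta))}\quad\text{for } 0<\eta<1.
\]

\begin{lemma}\label{lem:mart}
Let $x\in B(a,\kappa)$, $0<\eta<1$ and $\delta:=\kappa\eta\gamma(\eta)$. Then every step
martingale satisfies
\[
\E\,h(x+\kappa S_1,\kappa W_1)\ge h_\delta(x,\kappa\overline W)+\E\|\kappa S_1\|^2-7\eta.
\]
\end{lemma}

\begin{proof}
\emph{A time at which the path is almost straight.} The function $e(t):=\E\psi(W_t)$ is
nondecreasing with values in $[0,1]$. Hence there is some $j$ with
$1\le j\le\lceil1/(\eta c(\eta))\rceil$ and $e(\eta^j)-e(\eta^{j+1})\le\eta c(\eta)$. Put
$t:=\eta^j\in[\gamma(\eta),\eta]$. For $s\in[\eta t,t]$, the conditional Jensen inequality gives
$\E\psi(\frac12(W_s+W_t))\ge e(s)$, so by \eqref{uc}
\[
c(\eta)\bigl(\E\|W_t-W_s\|-\eta\bigr)\le e(t)-e(s)\le\eta c(\eta).
\]
Thus $\E\|W_t-W_s\|\le2\eta$ for these $s$. Using the bound $2$ for $s<\eta t$, we obtain
\begin{equation}\label{straight}
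\E\|W_t-S_t/t\|\le\frac1t\int_0^t\E\|W_t-W_s\|\,ds\le4\eta.
\end{equation}

\emph{The interval $[0,t]$.} By \eqref{straight}, \eqref{reg:minty} and Jensen's inequality,
\begin{align*}
\E\,h(x+\kappa S_t,\kappa W_t)
&\ge\tfrac1t\,\E\,h(x+\kappa S_t,\kappa S_t)-4\eta\\
&\ge\tfrac1t\,\E\,h_\delta(x,\kappa S_t)-\tfrac{2\delta}{\kappa t}-4\eta
\ \ge\ h_\delta(x,\kappa\overline W)-6\eta.
\end{align*}

\emph{The interval $[t,1]$.} The function
\[
s\mapsto\E\Bigl[h(x+\kappa S_s,\kappa W_s)-\int_0^s\|\kappa W_r\|^2\,dr\Bigr]
\]
is nondecreasing. To see this, let $s<s'$ be such that all paths are constant on $[s,s')$. Then
$S_{s'}=S_s+(s'-s)W_s$ is known at time $s$, so the conditional Jensen inequality and
\eqref{mono} yield
\begin{align*}
\E\,h(x+\kappa S_{s'},\kappa W_{s'})&\ge\E\,h(x+\kappa S_{s'},\kappa W_s)\\
&\ge\E\bigl[h(x+\kappa S_s,\kappa W_s)+(s'-s)\|\kappa W_s\|^2\bigr].
\end{align*}
Finally, $\int_t^1\|\kappa W_r\|^2dr\ge\int_0^1\|\kappa W_r\|^2dr-t\ge\|\kappa S_1\|^2-\eta$.
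Combining the estimates on the two intervals proves the lemma.
\end{proof}

We can now solve the inclusion for small changes of the right-hand side, with a localization error
of second order.

\begin{proposition}\label{prop:local}
Let $P$ be a metric space, and let $a:P\to U$ and $b,q:P\to X^*$ be continuous with $b\in T(a)$
and $\|q\|\le\kappa(a)/4$ on $P$. Then there is a continuous function $x:P\to U$ with
\[
b+q\in T(x)\quad\text{and}\quad\dist(x-a,D(q))\le4\|q\|^2/\kappa(a)\qquad\text{on } P.
\]
\end{proposition}

\begin{proof}
The asserted estimate implies $\|x-a\|\le2\|q\|$. A solution on the open set $\{q\ne0\}$ therefore
extends continuously by $x:=a$, and we may assume that $q$ does not vanish. Put $\kappa:=\kappa(a)$,
$y:=b+q$ and
\[
\beta_0:=\|q\|,\quad\beta_{n+1}:=\beta_n^2/\kappa,\quad
\eta_n:=\beta_{n+1}^2/8,\quad\delta_n:=\kappa\eta_n\gamma(\eta_n).
\]
These are positive continuous functions on $P$ with $\beta_{n+1}\le\beta_n/4$ and
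$\delta_n<\kappa$. Define sublinear functions on $X$ by $r_0(v):=\langle q,v\rangle$ and
$r_n(v):=\beta_n\|v\|$ for $n\ge1$.

We construct continuous functions $x_n:P\to U$ with $x_0=a$ and $\|x_{n+1}-x_n\|\le2\beta_n$ such
that
\begin{equation}\label{induction}
h_{\delta_n}(x_n,v)\ge\langle y,v\rangle-r_n(v)\quad\text{for all } v\in X.
\end{equation}
The bound on the increments ensures $\|x_n-a\|\le\frac83\beta_0\le\frac23\kappa$. For $n=0$,
inequality \eqref{induction} follows from $b\in T(a)$. Given $x_n$, define for $u,v\in B$
\[
f(u,v):=h_{\delta_{n+1}}(x_n+\kappa u,\kappa v)-\langle y,\kappa v\rangle
-\|\kappa u\|^2+r_n(\kappa u)+7\eta_n.
\]
By \eqref{reg:lip}, this bounded function is Lipschitz in $u$ with constant $2/\delta_{n+1}+3$.
Since $x_n+\kappa u\in B(a,\frac53\kappa)$ and $\delta_{n+1}<\kappa$, estimate \eqref{reg:lip} at
a given parameter also applies to the data at nearby parameters. It shows that $f$ depends
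continuously on the parameter in the supremum norm. For every step martingale, the inequality
$h_{\delta_{n+1}}\ge h$, Lemma~\ref{lem:mart}, Jensen's inequality for $r_n$ and \eqref{induction}
give
\[
\E f(S_1,W_1)\ge h_{\delta_n}(x_n,\kappa\overline W)-\langle y,\kappa\overline W\rangle
+r_n(\kappa\overline W)\ge0.
\]
Proposition~\ref{prop:minimax} provides a continuous $u:P\to B$ with $f(u,\cdot)\ge-\eta_n$. With
$d_n:=\kappa u$ and $x_{n+1}:=x_n+d_n$, this reads
\begin{equation}\label{step}
h_{\delta_{n+1}}(x_{n+1},v)-\langle y,v\rangle\ge\|d_n\|^2-r_n(d_n)-\beta_{n+1}^2
\quad\text{for } \|v\|\le\kappa.
\end{equation}
The right-hand side is at least $-\beta_n^2/4-\beta_{n+1}^2\ge-\beta_n^2=-\kappa\beta_{n+1}$.
Taking $\|v\|=\kappa$ and using homogeneity, we obtain \eqref{induction} for $n+1$. Taking $v=0$ in
\eqref{step}, we obtain
\begin{equation}\label{increment}
\|d_n\|^2\le r_n(d_n)+\beta_{n+1}^2,
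\end{equation}
and hence $\|d_n\|\le\beta_n+\beta_{n+1}\le2\beta_n$. This completes the construction.

Since $\beta_n\le4^{-n}$, the functions $x_n$ converge uniformly to a continuous function $x$ with
$\|x-a\|\le\frac23\kappa$. For $z\in B(a,2\kappa)$, estimates \eqref{reg:minty} and
\eqref{induction} show that
\[
h(z,z-x_n)\ge\langle y,z-x_n\rangle-\beta_n\|z-x_n\|-2\eta_n.
\]
Letting $n\to\infty$, we conclude from Lemma~\ref{lem:basic}\,b) that $y\in T(x)$.

Finally, $\dist(d_0,D(q))\le\beta_1$. This is clear if $\|d_0\|\le\beta_1$. Otherwise, by
\eqref{increment}, the number $\theta:=1-\beta_1/\|d_0\|$ satisfies
$\theta\|d_0\|^2\le\|d_0\|^2-\beta_1^2\le\langle q,d_0\rangle$, so that $\theta d_0\in D(q)$.
Consequently,
\[
\dist(x-a,D(q))\le\beta_1+2\sum_{n\ge1}\beta_n\le4\beta_1=4\|q\|^2/\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Statements a) and b):} Let $P:=Y$ in case a) and $P:=X^*$ in case b). For $y\in P$, put
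\[
q:=\tfrac1l(y-\tilde y),\qquad\tau:=\min\{1,\epsilon|l|\},\qquad K:=B(D(q),\tau\|q\|).
\]
The set $K$ is closed and convex, $0\in K\subset B(0,2\|q\|)$, and
$\tilde x+K\subset L_\epsilon(y)$. Starting from $\theta_0:=0$ and $x_0:=\tilde x$, we define
continuous functions $\theta_k:P\to[0,1]$ and $x_k:P\to U$ with
\begin{equation}\label{path}
\tfrac1l\tilde y+\theta_kq\in T(x_k).
\end{equation}
Given $\theta_k$ and $x_k$, let
\[
\theta_{k+1}:=\min\Bigl\{1,\ \theta_k+\frac{\tau\kappa(x_k)}{4(1+\|q\|)}\Bigr\},
\qquad q_k:=(\theta_{k+1}-\theta_k)q.
\]
Then $\|q_k\|\le\tau\kappa(x_k)/4$. Proposition~\ref{prop:local} yields a continuous $x_{k+1}$
which satisfies \eqref{path} for $k+1$ and $\dist(x_{k+1}-x_k,D(q_k))\le\tau\|q_k\|$. The latter
means
\[
x_{k+1}-x_k\in(\theta_{k+1}-\theta_k)K.
\]
It follows that $x_k(y)$ converges to a point $g(y)\in\tilde x+K$, and that
\begin{equation}\label{tail}
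\|g-x_k\|\le2(1-\theta_k)\|q\|\quad\text{on } P.
\end{equation}
In case a), $g(y)\in U$ by the definition of $Y$. In case b), $g(y)\in U$ because
$\dist(0,T(x_k))$ is bounded by \eqref{path}. Hence $\kappa(x_k(y))\to\kappa(g(y))>0$, and so
$\theta_k(y)=1$ for some $k$. For this $k$, we have $g(y)=x_k(y)$ and $y\in F(g(y))$. Moreover, the
right-hand side of \eqref{tail} is continuous and vanishes at $y$, so $g$ is continuous at $y$.

\emph{Statement c):} Let $y\in Y$. By a), there are solutions $x_k\in L_{\epsilon/k}(y)$. A
subsequence converges weakly to some $\bar x\in L(y)\subset U$. If $F$ is c-uhc, then
$\langle y,v\rangle\le\sigma(v,F(\bar x))$ for all $v$, so $y\in F(\bar x)$. If $F$ has compact
values, then $h(z,\cdot)$ is weakly sequentially continuous for every $z\in U$. By \eqref{mono},
$h(z,z-x_k)\ge\langle y/l,z-x_k\rangle$. We pass to the limit and apply Lemma~\ref{lem:basic}\,b).
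\end{proof}

\section{An extension to composed mappings}\label{sec:composed}

We now add a compact term, for which a one-sided estimate relative to a single point is enough.

\begin{theorem}\label{thm:composed}
Let $F_1,F_2:U\to\CBC(X^*)$, $\tilde x\in U$, $\tilde y_i\in F_i(\tilde x)$,
$\tilde y:=\tilde y_1+\tilde y_2$, $\bar y\in X^*$ and $\epsilon>0$. Assume the following.
\begin{itemize}
\item[i)] The mapping $F_1$ is r-uhc and $l_1$-ROSL with $l_1<0$.
\item[ii)] The mapping $F_2$ is uhc with relatively compact range, and there is a continuous
function $\omega:U\to\R$ such that
\[
\forall x\in U\ \ \exists y\in F_2(x):\quad\langle y-\tilde y_2,x-\tilde x\rangle\le\omega(x).
\]
\item[iii)] For some $\theta\in(0,1)$, the set $\tilde x+\theta(U-\tilde x)$ contains
\[
M_\epsilon:=\{x\in U:\langle\bar y-\tilde y,x-\tilde x\rangle
\le l_1\|x-\tilde x\|^2+\omega(x)+\epsilon\}.
\]
\end{itemize}
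Then there is some $\bar x\in M_\epsilon$ with $\bar y\in F_1(\bar x)+F_2(\bar x)$.
\end{theorem}

\begin{remark}
(i) Let $U$ be the open ball with center $\tilde x$ and radius $R$, and let
$\omega(x)=l_2\|x-\tilde x\|^2$ with $l:=l_1+l_2<0$. Then iii) holds for small $\epsilon$ whenever
$\|\bar y-\tilde y\|<-lR$. In $\R^d$, the choice $F_1(x)=lx$ and the limit $\epsilon\to0$ recover
the localization of \cite{Beyn:Rieger:15} under the one-point condition.

(ii) Let $V\subset H\subset V^*$ be a Gelfand triple with compact embedding. As in
\cite[Section 4]{Rieger:Weth}, let $l_V<0$ and $l_H$ be such that
$\|u\|_W^2:=-l_V\|u\|_V^2-l_H\|u\|_H^2$ defines an equivalent norm on $V$, and let
$J_W:V^*\to V$ be its Riesz isomorphism. Let $U$ be the open $W$-ball around $\tilde x$ of radius
$R>\|\bar y-\tilde y\|_{W^*}$. Suppose that $F_1$ is r-uhc and $l_V$-ROSL, and that
$F_2:U\to\CBC(H)$ is bounded, uhc and satisfies the estimate in ii) with
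$\omega(x)=l_H\|x-\tilde x\|_H^2$. Then for every $\epsilon>0$ there is a solution with
\[
\bigl\|\bar x-\tilde x+\tfrac12J_W(\bar y-\tilde y)\bigr\|_W^2
\le\tfrac14\|\bar y-\tilde y\|_{W^*}^2+\epsilon.
\]
Up to $\epsilon$, this is the estimate of \cite{Rieger:Weth}, and neither part of the operator has
to be c-uhc.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:composed}]
After translations, $\tilde x=0$ and $\tilde y_1=\tilde y_2=0$.

\emph{A barrier.} Let $\mu$ be the Minkowski functional of $U$, and let
\[
\beta(x):=\max\Bigl\{0,\frac{\mu(x)-\theta}{1-\mu(x)}\Bigr\}\quad\text{for } x\in U.
\]
This function is convex and continuous, vanishes on the open set $\theta U$, and tends to infinity
at $\partial U$. Its subdifferential is monotone and uhc with values in $\CBC(X^*)$, see
\cite{Phelps}. Sums of weakly compact sets are weakly compact, so $\hat F:=F_1-\partial\beta$ has
values in $\CBC(X^*)$. It is r-uhc and $l_1$-ROSL, and $0\in\hat F(0)$. Applying the ROSL property
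of $F_1$ and the subgradient inequality to the points $x$ and $0$, we find
\[
\langle y,x\rangle\le\|F_1(0)\|\,\|x\|-\beta(x)\quad\text{for all } y\in\hat F(x).
\]
Hence Theorem~\ref{thm:main}\,b) applies to $\hat F$.

\emph{A fixed point.} The closed convex hull $C$ of $F_2(U)$ is compact. Theorem~\ref{thm:main}\,b),
with a sufficiently small tolerance, yields a continuous $g:X^*\to U$ such that
\[
y\in\hat F(g(y))\quad\text{and}\quad\langle y,g(y)\rangle\le l_1\|g(y)\|^2+\epsilon
\]
for all $y$ in the bounded set $\bar y-C$. For $w\in C$, put $x_w:=g(\bar y-w)$ and
\[
\Gamma(w):=\{w'\in F_2(x_w):\langle w',x_w\rangle\le\omega(x_w)\}\subset C.
\]
By ii), $\Gamma$ has nonempty convex values and a closed graph. By the Kakutani--Fan theorem
\cite{Fan:52}, such a self-mapping of a compact convex set has a fixed point $w$. For
$\bar x:=x_w$, we obtain
\[
\langle\bar y,\bar x\rangle=\langle\bar y-w,\bar x\rangle+\langle w,\bar x\rangle
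\le l_1\|\bar x\|^2+\epsilon+\omega(\bar x).
\]
Thus $\bar x\in M_\epsilon\subset\theta U$ and $\partial\beta(\bar x)=\{0\}$. Therefore
$\bar y-w\in F_1(\bar x)$ and $w\in F_2(\bar x)$.
\end{proof}

\section{A characterization of ROSL mappings by their inverses}\label{sec:inverse}

It was shown in \cite[Section 5]{Rieger:Weth} that the inverse of a c-uhc $l$-ROSL mapping which is
bounded on bounded sets is $-\frac1l$-Lipschitz and $0$-ROSL. We now give a condition on the inverse
that is both necessary and sufficient. Statement c) is an analog of Minty's correspondence
\cite{Minty} between monotone and nonexpansive mappings.

\begin{theorem}\label{thm:converse}
Let $F:X\to\CBC(X^*)$ be uhc, and let $l<0$. The following statements are equivalent.
\begin{itemize}
\item[a)] The mapping $F$ is $l$-ROSL.
\item[b)] For all $\tilde x\in X$, $\tilde y\in F(\tilde x)$, $y\in X^*$ and $\epsilon>0$, the set
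$L_\epsilon(y)$ from \eqref{loc} meets $F^{-1}(y)$.
\end{itemize}
If $X=X^*$ is a Hilbert space, they are also equivalent to the following statement.
\begin{itemize}
\item[c)] The mapping $y\mapsto y-2lF^{-1}(y)$ has nonempty values and is $1$-Lipschitz with
respect to the Hausdorff distance.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that a) implies b). In a Hilbert space, $x\in L_\epsilon(y)$ if and
only if
\[
\|(y-2lx)-(\tilde y-2l\tilde x)\|\le(1+2|l|\epsilon)\|y-\tilde y\|,
\]
so b) and c) are equivalent.

Assume b), and fix $v\ne0$. We first show that $\langle p,v\rangle\ge\|v\|^2$ for every Fr\'echet
supergradient $p$ of $h(\cdot,v)$ at any point $x$, i.e.\ whenever
\[
h(x+u,v)\le h(x,v)+\langle p,u\rangle+o(\|u\|).
\]
Choose $y\in T(x)$ with $\langle y,v\rangle=h(x,v)$ and $j\in X^*$ with $\|j\|=\|v\|$ and
$\langle j,v\rangle=\|v\|^2$. Put $q:=2j-p$. By b), for every $s>0$ there are $u_s\in D(q)$ and
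$x_s\in B(x+su_s,s^2)$ with $y+sq\in T(x_s)$. Hence
\[
s\langle q,v\rangle\le h(x_s,v)-h(x,v)\le s\langle p,u_s\rangle+o(s).
\]
Here $\langle q,v\rangle=2\|v\|^2-\langle p,v\rangle$ and
\[
\langle p,u_s\rangle=2\langle j,u_s\rangle-\langle q,u_s\rangle
\le2\|v\|\|u_s\|-\|u_s\|^2\le\|v\|^2.
\]
Dividing by $s$ and letting $s\to0$ proves the claim.

The approximate mean value theorem \cite[Theorem 3.49]{Mordukhovich} states that for a lower
semicontinuous real function $\phi$ on an Asplund space, in particular on $X$, and for points
$a\ne b$, there are Fr\'echet subgradients $p_k$ of $\phi$ at suitable points with
$\liminf_k\langle p_k,b-a\rangle\ge\phi(b)-\phi(a)$. The function $\phi:=-h(\cdot,v)$ is lower
semicontinuous because $F$ is uhc. With $b=a+tv$ and $t>0$, the claim gives
$\phi(a+tv)-\phi(a)\le-t\|v\|^2$, which is \eqref{mono}.
\end{proof}

\section{Examples}\label{sec:examples}

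\subsection{Mappings that are not weakly continuous}\label{ex:scope}

On the Hilbert space $\R\times\ell^2$, consider
\[
F(t,\xi):=-(t,\xi)+\{\tfrac12\|\xi\|\}\times B_{\ell^2},
\]
where $B_{\ell^2}$ is the closed unit ball. This mapping is Lipschitz and $(-\frac12)$-ROSL. The
points $(\frac12,e_k)$ solve $0\in F(x)$, but their weak limit $(\frac12,0)$ does not. Hence $F$ is
not c-uhc and violates condition (M), whereas Theorem~\ref{thm:main} applies.

Next, let $\Omega\subset\R^d$ be a bounded domain and $X:=H^1_0(\Omega)$ with norm
$\|\nabla u\|_{L^2}$. Let $A:\R^d\to\CBC(\R^d)$ be upper semicontinuous with
$\|A(\xi)\|\le C(1+|\xi|)$, and let $-A$ be $l$-ROSL with $l<0$. Define
\[
F(u):=\{\dv w: w\in L^2(\Omega;\R^d),\ w\in A(\nabla u)\text{ a.e.}\}.
\]
This set is a continuous linear image of a weakly compact convex set. Measurable selection
\cite[Chapter 8]{Aubin:Frankowska} shows that it is nonempty and that
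\[
\sigma(v,F(u))=\int_\Omega\sigma(\nabla v,-A(\nabla u))\,dx.
\]
Therefore \eqref{mono} follows by integration, and $F$ is r-uhc by Fatou's lemma. By
Theorem~\ref{thm:main}, any given solution of the quasilinear inclusion $y\in\dv A(\nabla u)$ lies
on a continuous branch of solutions $u(y)\in L_\epsilon(y)$ defined for all $y\in H^{-1}(\Omega)$.

\subsection{The one-point condition is not sufficient}

Let $\pi$ be the radial retraction of $\ell^2$ onto its unit ball, and let
\[
\Psi(\xi):=(1-\|\pi\xi\|,(\pi\xi)_1,(\pi\xi)_2,\dots).
\]
This variant of Kakutani's mapping \cite{Kakutani} is Lipschitz with values in the unit ball. It has
no fixed point, since all coordinates of a fixed point would equal $1-\|\xi\|$. The function
$F(t,\xi):=-(t,\xi-t\Psi(\xi))$ on $\R\times\ell^2$ is Lipschitz on bounded sets and satisfies
$F(0)=0$ and $\langle F(x),x\rangle\le-\frac12\|x\|^2$. Yet $F(x)=(-1,0)$ has no solution.

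\subsection{The tolerance cannot be omitted}

\begin{proposition}
Let $X:=\R\times L^2(0,1)$ with $\|(t,\xi)\|:=\max\{|t|,\frac12\|\xi\|_2\}$, and let $U$ be its open
unit ball. There are a Lipschitz and $(-1)$-ROSL mapping $F:U\to\CBC(X^*)$ with $0\in F(0)$ and a
vector $y\in X^*$ with $\|y\|=\frac12$ such that, for $\tilde x=0$ and $\tilde y=0$, the set $L(y)$
contains no solution of $y\in F(x)$.
\end{proposition}

\begin{proof}
We write $x=(t,\xi)$ and $v=(s,\zeta)$, and $\|\cdot\|_1\le\|\cdot\|_2$ denote the Lebesgue norms.

\emph{A mapping without fixed points.} We use Sine's modification \cite{Sine} of Alspach's example
\cite{Alspach}. On $C:=\{w\in L^2:0\le w\le1\}$, let
\[
(\Phi w)(r):=\begin{cases}\max\{1-2w(2r),0\},&r\le\frac12,\\
\min\{2-2w(2r-1),1\},&r>\frac12.\end{cases}
\]
This is an $L^1$-isometry of $C$ into itself. If $\Phi w=w$, then the measure of $\{0<w<1\}$ is at
most half of itself, so $w\in\{0,1\}$ and $w(r)=1-w(2r\bmod1)$ a.e. Then $w$ is invariant under the
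ergodic map $r\mapsto4r\bmod1$ and hence constant, which is impossible. Composing with the
truncation to $[0,1]$, we extend $\Phi$ to an $L^1$-nonexpansive mapping $\Phi:L^2\to C$ without
fixed points.

\emph{A field of directions.} For $x\in U$ with $t>0$, the contraction principle in
$(C,\|\cdot\|_1)$ gives a unique $w(x)\in C$ with
\[
w(x)=\Phi\bigl(\xi+(1-t)w(x)\bigr).
\]
Put $n(x,v):=\|\zeta-sw(x)\|_1$ and $z(x):=\xi-tw(x)$. As $\Phi$ has no fixed point, $z(x)\ne0$.
For a second point $x'=(t',\xi')\in U$ with $t'>0$, nonexpansiveness yields
$\|w(x')-w(x)\|_1\le n(x,x'-x)+(1-t')\|w(x')-w(x)\|_1$. Hence
\begin{equation}\label{field}
t'\|w(x')-w(x)\|_1\le n(x,x'-x),\qquad\|z(x')-z(x)\|_1\le2n(x,x'-x).
\end{equation}
Define
\[
\Delta(x):=\begin{cases}\max\{\frac12\|z(x)\|_1,\ \|\xi\|_2-2t\},&t>0,\\
\|\xi\|_2-2t,&t\le0,\end{cases}
\]
and
\[
h_1(x,v):=6t^2n(x,v)-\Delta(x)^2s,
\]
where the first summand is read as $0$ for $t\le0$. By \eqref{field} and
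$\|z(x)\|_1\le\|\xi\|_2+t$, the function $\Delta$ is Lipschitz on $U$. So is
$x\mapsto tw(x)\in L^1$, extended by zero for $t\le0$. Thus there is some $\Lambda>0$ with
\begin{equation}\label{h1:lip}
|h_1(x,v)-h_1(x',v)|\le\Lambda\|x-x'\|\|v\|.
\end{equation}

We claim that $h_1(\cdot,v)$ is nondecreasing in the direction $v$ if $v$ lies in the cone
$K:=\{\|\zeta\|_2\le2s\}$. We may assume $s=1$. Along a line with direction $v$, the function
$\|\xi\|_2-2t$ is nonincreasing, which settles the part where $t\le0$. Where $t>0$, the first
inequality in \eqref{field} shows that $tn$ is nondecreasing, so $(6t^2n)'\ge6tn$ a.e. At points
where $\Delta=\frac12\|z\|_1$, we have $\|\xi\|_2-2t\le\frac12(\|\xi\|_2+t)$, hence
$\|\xi\|_2\le5t$ and $\Delta\le3t$. The second inequality in \eqref{field} then gives
$(\Delta^2)'\le6tn$ at almost all of these points. At almost all other points, $(\Delta^2)'\le0$.
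This proves the claim.

\emph{The remaining directions.} Let $\mathcal F\subset X^*$ consist of $0$ and the functionals
$f(v)=(e,\zeta)_{L^2}-s$ with $\|e\|_2\le1$. It is weakly compact, $|f|\le3$ on $U$ for
$f\in\mathcal F$, and $\max_{f\in\mathcal F}f(v)=d(v):=(\|\zeta\|_2-s)_+$. Set
\[
h_2(x,v):=\max_{f\in\mathcal F}\,(6+f(x))f(v).
\]
Then $3d(v)\le h_2(x,v)\le9d(v)$, and a maximizer satisfies $f(v)\ge d(v)/3$. Therefore
\begin{equation}\label{h2:mono}
h_2(x+\lambda v,v)\ge h_2(x,v)+\lambda d(v)^2/9\quad\text{for }\lambda\ge0.
\end{equation}
Note that $\|v\|=s$ for $v\in K$, and $d(v)\ge\|v\|$ for $v\notin K$.

\emph{The mapping.} The function
\[
h(x,v):=ts+h_1(x,v)+9(\Lambda+1)h_2(x,v)
\]
is continuous and sublinear in $v$, so it is the support function of a set $T(x)\in\CBC(X^*)$, and
$T$ is Lipschitz. Inequality \eqref{mono} holds for $v\in K$ by the claim and \eqref{h2:mono}, and
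for $v\notin K$ by \eqref{h1:lip} and \eqref{h2:mono}. Thus $F:=-T$ is $(-1)$-ROSL. Since
$h(0,\cdot)\ge0$, we have $0\in F(0)$.

Let $\langle q,v\rangle:=s/2$ and $y:=-q$, so that $L(y)=D(q)$. If $x\in D(q)$, then $x=0$ or
$0<t\le\frac12$. In the first case, $v:=(1,0)$ gives $h(x,v)=0$. In the second case, $v:=(1,w(x))$
satisfies $n(x,v)=d(v)=0$, so $h(x,v)=t-\Delta(x)^2<\frac12$. In both cases
$h(x,v)<\langle q,v\rangle$, and hence $y\notin F(x)$.
\end{proof}

\end{document}
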